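# Exceptional times for the signature of band Hankel matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n\times n$ band Hankel matrices whose antidiagonals are independent Brownian motions, with bandwidth $n^{\gamma+o(1)}$, $0<\gamma<1/2$. At a fixed time the signature has an explicit limit law, on $\{0,\pm2\}$ for even $n$ and on $\{\pm1\}$ for odd $n$. We find the exact polynomial rate of decay of the probability of each larger value. Larger values do occur at exceptional times. We determine the limiting range of the signature on a compact interval of positive times, for all $\gamma$ outside the sequence $1/4,1/3,3/8,2/5,\ldots$, across which the range jumps. The proofs use a variational ordering of the zeros of the symbol, contour integrals and capacity estimates.

## 1. Introduction

The signature of a real symmetric matrix $A$ with eigenvalues $\lambda_1,\ldots,\lambda_n$ is
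$$\operatorname{sig}A=\sum_{i=1}^n\operatorname{sgn}\lambda_i .$$
It is the linear eigenvalue statistic of a discontinuous odd test function. For the classical Gaussian ensembles its variance is of order $\log n$, see [9].

For band Hankel matrices, Liu, Sun and Wang [8] proved a central limit theorem for even monomials. Kumar and Maurya [6] considered Brownian entries, and showed that odd monomials are negligible on the scale of the even ones. Kumar, Maurya and Saha [7] then found non-Gaussian limiting moments for odd monomials of full Hankel matrices. We ask how far this cancellation between the two halves of the spectrum goes: *which values does the signature take as the Brownian entries evolve?*

Let $\{a_j(t);t\ge0\}_{j\in\mathbb Z}$ be independent standard Brownian motions, and let $P_n$ be the backward identity. Define
$$H_n(t)=P_n\big(a_{i-j}(t)\mathbf 1_{|i-j|\le b_n}\big)_{i,j=1}^n,\qquad b_n=n^{\gamma+o(1)},\quad 0<\gamma<\tfrac12. \tag{1}$$
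Here $a_0$ is also a Brownian motion. The convention $a_0\equiv0$ of [6] is not treated. For independent standard Brownian motions $B_1,B_2$, put
$$\beta(t)=\tfrac12\big(\operatorname{sgn}B_1(t)+\operatorname{sgn}B_2(t)\big).$$
Let $\mathcal R_n[t_0,t_1]$ be the set of values of $\operatorname{sig}H_n(t)$ at those $t\in[t_0,t_1]$ where $H_n(t)$ is invertible.

**Theorem 1.** *Assume (1), suppose $1/(1-2\gamma)$ is not an integer, and put*
$$K=\Big\lfloor 2+\frac1{1-2\gamma}\Big\rfloor .$$
*Fix $0<t_0<t_1$. As $n\to\infty$ through integers of one parity,*
$$\mathcal R_n[t_0,t_1]\ \xrightarrow{d}\ \Big\{s\equiv n\ (\mathrm{mod}\ 2):\ \min_{[t_0,t_1]}\beta-K\le s\le\max_{[t_0,t_1]}\beta+K\Big\}.$$

Thus, for such $\gamma$ and along $n\equiv s\pmod 2$, a value $s\ge5$ is attained with positive limiting probability exactly when $\gamma>\frac{s-4}{2(s-3)}$.

The closest earlier results that we know of are deterministic and concern flipped Toeplitz matrices [2, 5, 10].

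**Result 2** ([5, Theorem 4.1], see also [2, Theorem 2.4]). If $T_n$ is a real Toeplitz matrix generated by a non-zero trigonometric polynomial of degree $b$, then $|\operatorname{sig}(P_nT_n)|\le 2b$.

The next theorem describes the random case at fixed times.

**Theorem 3.** *Assume (1), and let $n\to\infty$ through integers of one parity.*

*(i) The finite dimensional distributions of $\{\operatorname{sig}H_n(t);t>0\}$ converge to those of*
$$\beta(t)+\varepsilon_t\,\mathbf 1\{\beta(t)\not\equiv n\ (\mathrm{mod}\ 2)\},$$
*where the $\varepsilon_t$ are independent fair signs, independent of $\beta$. The one-time limit is $\frac18\delta_{-2}+\frac34\delta_0+\frac18\delta_2$ for even $n$, and $\frac12(\delta_{-1}+\delta_1)$ for odd $n$.*

*(ii) For fixed $t>0$ and fixed $s\equiv n\pmod 2$ with $|s|\ge2$,*
$$\mathrm P(\operatorname{sig}H_n(t)=s)=n^{-(1-2\gamma)(|s|-2)+o(1)}.$$

The following heuristic explains $K$. A deviation of size $k$ from $\beta$ needs $k$ conjugate pairs of zeros of the symbol to lie within $1/n$ of a curve that halves the zero set. This has probability about $(b_n^2/n)^{k-1}$, and it lasts for a time about $(b_n/n)^2$. The first quantity is the larger when $k\le K$.

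The role of the middle zeros goes back to Widom [13] and Schmidt and Spitzer [12]. There the bandwidth is fixed and the zeros are ordered by modulus. For growing bandwidth we use an ordering that accounts for the interaction between the zeros.

Section 2 contains a formula for the signature, some estimates on zeros, and two propositions that yield Theorem 1. Section 3 introduces the ordering and studies its spacings. Theorems 1 and 3 are proved in Sections 4 and 5.

## 2. Preliminaries

Throughout, $n$ is large and
$$b=b_n,\quad m=n+b,\quad G=n/b^2,\quad L=\log n,\quad \delta=L^{-4},\quad \Lambda=L^5 .$$
We write $X\lesssim Y$ for $X\le L^CY$. An event is *overwhelming* if its probability is $1-O(n^{-C})$ for every $C$. We use coordinates $z=e^{\rho+i\theta}$ and put $\mathcal A=\{|\rho|\le\delta/b\}$. The space of real polynomials of degree less than $r$ is $\mathcal P_r$.

Identify $\mathcal P_{2b+1}$ with $\mathbb R^{2b+1}$, carrying the standard Gaussian density $\varphi$. This is the law of
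$$F_t(z)=t^{-1/2}\sum_{|j|\le b}a_j(t)z^{b+j},$$
and $X_\tau=F_{e^\tau}$ is a stationary Ornstein–Uhlenbeck process. Let $H(F)$ be the matrix of the form $p\mapsto[z^{m-1}]Fp^2$ on $\mathcal P_n$. Then $H_n(t)=\sqrt t\,H(F_t)$. Put
$$\eta_{x,x'}(F)=\tfrac12\big(\operatorname{sgn}F(x)-(-1)^m\operatorname{sgn}F(x')\big),\qquad \eta=\eta_{1,-1}.$$

Call $F$ *generic* if it has $2b$ distinct non-zero zeros $z_j$. For such $F$ define
$$Q_r(p)=\sum_j\frac{p(z_j)^2}{z_j^mF'(z_j)}\quad(p\in\mathcal P_r),\qquad s_r=\operatorname{sig}Q_r+\mathbf 1_{m\text{ odd}}\operatorname{sgn}F(0).$$
The next lemma is a signature version of the Baxter–Schmidt determinant identity [1].

**Lemma 4.** *For generic $F$, $\operatorname{sig}H(F)=s_b$ and $|s_{r+1}-s_r|\le1$.*

*Proof.* On $\mathbb R[z]/(z^m)$ the form $[z^{m-1}]Fp^2$ is antitriangular with antidiagonal $F(0)$. So it is non-degenerate, with signature $\mathbf 1_{m\text{ odd}}\operatorname{sgn}F(0)$. The orthogonal complement of $\mathcal P_n$ is $\{p/F:p\in\mathcal P_b\}$. There the form equals $\operatorname{Res}_0\,p^2/(z^mF)=-Q_b(p)$. The signatures of a subspace and of its orthogonal complement add up to the total signature, which gives the first claim. The second is Cauchy interlacing. ∎

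**Definition 5.** Given constants $c,C>0$, we call $F$ *regular* if the following hold.

- (R1) $|F|\le CL\sqrt b$ on the unit circle.
- (R2) For $|z|\le1$, the disc about $z$ of radius $\frac12\max(1-|z|,1/b)$ contains at most $CL^2$ zeros of $F$. The same holds for $z^{2b}F(1/z)$.
- (R3) The number of zeros in the unit disc is within $Cb^{1-c}$ of $b$. For all intervals $I\subset[-1/b,1/b]$ and arcs $\Theta$, at least $cb^2|I||\Theta|-Cb^{1-c}$ zeros have $(\rho,\theta)\in I\times\Theta$.

Our deterministic estimates hold for any fixed $c,C$. By (R1) and Bernstein's inequality, $F^{(j)}=O(Lb^{j+1/2})$ within distance $O(1/b)$ of the circle. By (R2), a disc of radius $a\ge1/b$ centred in $\mathcal A$ contains $O(L^2ab)$ zeros. Hence
$$\sum_j\min\big(b,|z-z_j|^{-1}\big)=O(bL^3),\qquad z\in\mathcal A. \tag{2}$$

The use of Jensen's formula for (R3) below follows Yakir [14].

**Lemma 6.** *For suitable $c,C$, the event that $F_t$ is regular for all $t\in[t_0,t_1]$ is overwhelming.*

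*Proof.* Gaussian tails and a polynomial net give (R1).

For fixed $z$, the vector $(F^{(j)}(z)/j!)_{j\le4}$ is a unipotent triangular function of the first five coefficients, given the others. So all its entries are $O(e^{-L^2})$ with probability $O(e^{-5L^2})$. Take a net of mesh $n^{-C}e^{-L^2}$ in $z$ and $n^{-C}e^{-2L^2}$ in $t$. It has $n^{O(1)}e^{4L^2}$ points. Hence, overwhelmingly, $\max_{j\le4}|F_t^{(j)}(z)|\ge e^{-L^2}$ for all $t$ and all $|z|\le1$. By Cauchy's estimates, $|F_t|\ge e^{-2L^2}$ somewhere within $1/(8b)$ of each such $z$. Jensen's formula and (R1) now give (R2), the reversed polynomial having the same law. The Poisson–Jensen formula on discs of radius $O(1/b)$ also gives
$$\int\big(\log|F_t(e^{\rho+i\theta})|\big)^2d\theta\lesssim1,\qquad|\rho|\le2/b. \tag{3}$$

Let $N(\rho)^2=\sum_{j=0}^{2b}e^{2j\rho}$, $u=|F_t(e^{\rho+i\theta})|/N(\rho)$ and $a=b^{-1/8}$. By Parseval's identity, the functionals
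$$\int_\Theta\log(u\vee a)\,d\theta\qquad\text{and}\qquad\int(2-u/a)_+\,d\theta$$
are $O(b^{-3/8})$-Lipschitz in the coefficients. By Gaussian concentration and a polynomial net, they are overwhelmingly within $b^{-1/4}$ of their means, uniformly in $t$, $\Theta$ and $|\rho|\le 2/b$.

The second mean is $O(a)$. The covariance matrix of $F_t(z)/N(\rho)\in\mathbb R^2$ is $\frac12I+O(1/(b|\sin\theta|))$. So the first mean is $c_n|\Theta|+O(L/(ab))$, with $c_n$ depending only on $n$. Removing the truncation by (3) and Cauchy–Schwarz, we get for some $c_1>0$
$$\int_\Theta\log|F_t(e^{\rho+i\theta})|\,d\theta=|\Theta|\big(\log N(\rho)+c_n\big)+O(b^{-c_1}).$$

Here $(\log N)'(0)=b$ and $(\log N)''\asymp b^2$. Jensen's formula at $\rho=0,\pm b^{-1-c_1/2}$ gives the first part of (R3). For the second part, integrate the zero counting measure $\frac1{2\pi}\Delta\log|F_t|$ against a product of smoothed indicators, with transition widths $b^{-1-c_1/4}$ in $\rho$ and $b^{-c_1/4}$ in $\theta$. All errors are $O(b^{1-c_1/4})$. ∎

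We need two facts about $X$. The first is the variational property of equilibrium potentials. The second is the Lyons–Zheng decomposition.

**Result 7** ([3, Sections 4.2 and 5.7]).

(i) Let $\tau_O$ be the hitting time of an open set $O$. Then $f(F)=\mathrm E_F[1-e^{-\tau_O}]$ belongs to $W^{1,2}(\varphi)$, vanishes on $O$, and satisfies $\mathrm E|\nabla f|^2\le2$.

(ii) For Lipschitz $f$ and $\tau\le T$,
$$2\big(f(X_\tau)-f(X_0)\big)=M_\tau+\hat M_{T-\tau}-\hat M_T .$$
Here $M$ and $\hat M$ are continuous martingales for the forward and reversed filtrations, each with total quadratic variation $\int_0^T|\nabla f(X_\tau)|^2d\tau$.

Now let $f$ be locally Lipschitz on an open set $\Omega$. Stopping the martingales, using Doob's inequality and exhausting $\Omega$ by compact sets, we obtain
$$\mathrm P\Big(X[0,T]\subset\Omega,\ \int_0^T|\nabla f(X_\tau)|^2d\tau\le a,\ \sup_{\tau\le T}|f(X_\tau)-f(X_0)|\ge1\Big)\le Ca. \tag{4}$$

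Theorem 1 will follow from two propositions, both stated under its hypotheses.

**Proposition 8.** *Fix $0<t<t'$ and $s\in\mathbb Z$. Along $n\equiv s\pmod2$,*
$$\mathrm P\big(|s-\eta(F_t)|\le K,\ s\notin\mathcal R_n[t,t']\big)\to0 .$$

**Proposition 9.** *With probability tending to one, for every $t\in[t_0,t_1]$ with $F_t$ generic there are $x>0>x'$ in $\mathcal A$ such that $|\operatorname{sig}H_n(t)-\eta_{x,x'}(F_t)|\le K$.*

## 3. Some levels and their spacings

Put $y=\max(|\rho|,1/b)$ and $\hat z=e^{-y+i\theta}$. Let $h(z)$ be $-m\rho$ truncated to $[-m\delta/b,m\delta/b]$. Let $\chi(z)$ be $2-|\rho|/(|\sin\theta|+\delta/b)$ truncated to $[0,1]$. Then $\chi=1$ on $\mathcal A$. The support of $\chi$, and its part near the real axis, are
$$\mathcal S=\{|\rho|\le2|\sin\theta|+2\delta/b\},\qquad\mathcal N=\mathcal S\cap\{|\sin\theta|\le\delta/b\}.$$
This cutoff will keep collisions of real zeros out of our estimates.

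Regard complex $\ell^2$ as a real Hilbert space, and set $\xi(z)=\chi(z)(\hat z^{\,l}/\sqrt l)_{l\ge1}$. Then
$$-\langle\xi(z),\xi(w)\rangle=\chi(z)\chi(w)\log|1-\hat z\overline{\hat w}|,\qquad\|\xi\|^2\le L,\qquad\|\nabla\xi\|\lesssim1/y .$$

**Definition 10.** Let $z_1,\ldots,z_{2b}$ be the zeros of $F$ on the Riemann sphere. Let $\mathcal E_q$ be the maximum of
$$\sum_j\sigma_jh(z_j)-\tfrac12\Big\|\sum_j\sigma_j\xi(z_j)\Big\|^2\quad\text{over }\sigma\in[-1,1]^{2b},\ \sum_j\sigma_j=2q .$$
For a maximiser $\sigma^{(q)}$, put $W^{(q)}=\sum_j\sigma^{(q)}_j\xi(z_j)$ and $\ell^{(q)}=h-\langle W^{(q)},\xi\rangle$. We omit the superscript when $q=0$, and call $\ell(z)$ the *level* of $z$. The zeros are numbered so that $\ell_j=\ell(z_j)$ is non-increasing. An index $r$ is a *gap* if $\ell_r-\ell_{r+1}\ge10\Lambda$.

The levels are the partial derivatives of the objective. So optimality gives
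$$\ell^{(q)}(z_i)>\ell^{(q)}(z_j)\ \Longrightarrow\ \sigma^{(q)}_i=1\ \text{ or }\ \sigma^{(q)}_j=-1. \tag{5}$$

**Lemma 11.** *$W^{(q)}$ does not depend on the maximiser. If $q$ is changed by $O(1)$, and $O(1)$ zeros are changed arbitrarily, then $\ell^{(q)}$ changes uniformly by $O(L)$.*

*Proof.* Mark the second problem by primes. On the common zeros, $\nu=\sigma-\sigma'$ has sum $O(1)$. Shrink its entries towards zero to get $\nu^0$ with sum zero and $\|\nu-\nu^0\|_1=O(1)$. Both $\sigma-\nu^0$ and $\sigma'+\nu^0$ are feasible, so
$$\sum_j\nu_j^0\ell(z_j)\ge0\ge\sum_j\nu^0_j\ell'(z_j).$$
With $W^0=\sum\nu_j^0\xi(z_j)$, this gives $\langle W-W',W^0\rangle\le0$. Hence
$$\|W-W'\|\le\|W-W'-W^0\|=O(\sqrt L).$$
If the two problems coincide, then $W^0=W-W'$, and so $W=W'$. ∎

In particular $\ell(\bar z)=\ell(z)$. On $\mathcal A$ we have
$$\ell=-m\rho+V(\theta),\qquad |V|\le2bL,\qquad|V'|\lesssim b^2 .$$
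Everywhere $|\ell-h|\le2bL$. So for regular $F$, (R3) gives some $c'>0$ with
$$|\ell_r|\le mb^{-1-c'}\quad\text{for } r=b+O(1). \tag{6}$$

For a set $U$ of zeros, let $\sigma^U$ equal $1$ on $U$ and $-1$ elsewhere. Call $U$ *admissible* if $\|\sigma^U-\sigma\|_1=O(1)$. If $r=b+O(1)$ is a gap, then $U=\{z_1,\ldots,z_r\}$ is admissible, because $\sigma^U-\sigma$ has constant sign by (5). Define
$$\Pi(z)=\prod_{z_j\in U}(z-z_j),\qquad\Phi(z)=\frac{\Pi(z)^2}{z^mF(z)}.$$

**Lemma 12.** *Let $F$ be generic and regular, and let $U$ be admissible. There is a number $\kappa$ such that*
$$\log|\Phi(z)|=\ell(z)+\kappa+O(L^4)$$
*for all $z\in\mathcal A$ at distance at least $1/n$ from the zeros. The same formula holds for $\log|\operatorname{Res}_z\Phi|$ at a zero $z\notin U$ that has $|\rho|\le\delta/(2b)$ and is at distance at least $2/n$ from the other zeros.*

*Proof.* Up to an additive constant,
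$$\log|\Phi(z)|=-m\rho+\sum_j\sigma^U_j\log\frac{|z-z_j|}{\max(1,|z_j|)} .$$
If $\chi(z_j)=1$ and $|z-z_j|\ge1/b$, the $j$th logarithm is $-\langle\xi(z),\xi(z_j)\rangle+O(1/(b|z-z_j|))$. By (2), these errors sum to $O(L^3)$.

The remaining zeros lie in $O(L)$ discs of the kind in (R2). So there are $O(L^3)$ of them, and each gives an error $O(L)$. Replacing $\sigma^U$ by $\sigma$ costs $O(L)$. For the residue, apply the maximum and minimum principles to $(w-z)\Phi(w)$ on $|w-z|\le1/n$. ∎

The integral equation in the next proof is of the type used by Geronimo and Case [4].

**Lemma 13.** *Let $F$ be generic and regular, let $k\ge0$ be fixed, and suppose $r=b+O(1)$ and $r+2k$ are gaps. Take $U=\{z_1,\ldots,z_r\}$ and put*
$$\omega_j=\operatorname{Res}_{z_j}\Phi,\qquad\Psi(g)=\sum_{j=r+1}^{r+2k}\omega_jg(z_j)^2\quad(g\in\mathcal P_k).$$
*If $k\ge1$, suppose that each of these $2k$ zeros is at distance at least $2/n$ from every other zero, and that all eigenvalues of $\Psi$ have modulus at least $e^{-\Lambda}\max_{r<j\le r+2k}|\omega_j|$. Then $Q_{r+k}$ is non-degenerate, and for some $x>0>x'$ in $\mathcal A$,*
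$$s_{r+k}=\eta_{x,x'}(F)+\operatorname{sig}\Psi .$$

*Proof.* Let $\Gamma_1,\Gamma_2,\Gamma_3$ be the curves on which $\ell$ equals $\ell_{r+1}+9\Lambda$, $\ell_{r+1}+\Lambda$ and $\ell_{r+2k}-9\Lambda$. The last is needed only if $k\ge1$. By (6), they are graphs over $\theta$ in $\mathcal A$, of length $O(1)$. They are at distance at least $1/n$ from each other and from the zeros. Each encloses exactly the zeros of higher level.

Scale $\Phi$ and the forms by a positive constant so that $\ell_{r+1}+\kappa=0$. By Lemma 12, up to factors $e^{O(L^4)}$, $|\Phi|$ is $e^{9\Lambda}$ on $\Gamma_1$, is $e^{\Lambda}$ on $\Gamma_2$, and is at most $e^{-9\Lambda}$ on $\Gamma_3$. Also, the eigenvalues of $\Psi$ have modulus at least $e^{-2\Lambda}$.

Write $p=\Pi\cdot(f+g)$, where $f=\sum_{j\le r}c_j/(z-z_j)$ and $g\in\mathcal P_k$. There is no residue at infinity, so $Q_{r+k}(p)$ is the value at $\lambda=1$ of
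$$\sum_{j\le r}\Phi'(z_j)c_j^2+\Psi(g)-\frac\lambda{2\pi i}\oint_{\Gamma_2}\Phi\,(f^2+2fg)-\frac\lambda{2\pi i}\oint_{\Gamma_3}\Phi g^2 .$$

Suppose $(f,g)$ is in the kernel of this form for some $\lambda\in[0,1]$. Complexify, differentiate in each $c_j$, solve for $c_j$ and sum. For $z\in\Gamma_2$ this gives
$$f(z)=\frac\lambda{(2\pi i)^2}\oint_{\Gamma_1}\frac{du}{\Phi(u)(z-u)}\oint_{\Gamma_2}\frac{\Phi(w)(f+g)(w)}{w-u}\,dw .$$
Hence $\|f\|\le e^{-7\Lambda}\|g\|$ in the supremum norm on $\Gamma_2$. Differentiating in $g$ then gives $|\Psi(g,\tilde g)|\le e^{-5\Lambda}\|g\|\|\tilde g\|$ for all $\tilde g\in\mathcal P_k$. So $g=0$ and $f=0$.

The signature may therefore be computed at $\lambda=0$. Conjugate pairs in $U$ contribute zero, and a real $z_j\in U$ contributes $\operatorname{sgn}(z_j^mF'(z_j))$. The real elements of $U$ are the zeros between the real points $x'<0<x$ of $\Gamma_2$. Their contributions telescope to
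$$\tfrac12\big(\operatorname{sgn}F(x)-\operatorname{sgn}F(0)\big)+\tfrac{(-1)^m}2\big(\operatorname{sgn}F(0)-\operatorname{sgn}F(x')\big).$$
Adding $\mathbf 1_{m\text{ odd}}\operatorname{sgn}F(0)$ gives $\eta_{x,x'}(F)$. ∎

We study the spacings of the levels by moving a few zeros. Let $\zeta=(\zeta_1,\ldots,\zeta_d)$ be distinct zeros in the closed upper half-plane, each prescribed to be real or non-real. Let $D$ be the monic real polynomial of least degree vanishing at them, and write $F=F^\circ D$. The resultant and Vandermonde Jacobians give, for $\psi\ge0$,
$$\mathrm E\sum_\zeta\psi(F,\zeta)=\iint\psi\,J\,\varphi(F)\,d\zeta\,dF^\circ,\qquad J=C\prod_u|F^\circ(u)|\prod_{\{u,u'\}}|u-u'|. \tag{7}$$
The products run over the zeros of $D$ and over pairs of them.

If $F$ is regular and $\zeta_1\in\mathcal A$, then $|F(z)/(z-\zeta_1)|\le CL\sqrt b\min(b,|z-\zeta_1|^{-1})$ on the circle. Suppose $\tilde F$ is obtained by moving $O(1)$ zeros within $\mathcal A$, each by at most $a=O(\delta/b)$. Then, on the circle,
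$$\|\tilde F-F\|_\infty\le CaLb^{3/2},\quad\|\tilde F-F\|_2\le CaLb,\quad\|\tilde F-F\|_1\le CaL^2b^{1/2}. \tag{8}$$
Consequently $\tilde F$ is regular, with a larger $C$, and $\varphi(\tilde F)=(1+o(1))\varphi(F)$.

The *speed* of a simple zero $z$ is
$$v(z)=\frac{\|\nabla_F\log z\|}{y}=\frac{N(\rho)}{y\,|zF'(z)|}.$$
Let $Y$ be the sum of $v^2$ over the zeros in $\mathcal S\setminus\mathcal N$. In that region $|\sin\theta|\ge\delta y/4$. For $\rho\le0$ we have $N^2\asymp1/y$ there, and the covariance matrix of $F(z)\in\mathbb R^2$ has determinant
$$\sum_{j<l}e^{2(j+l)\rho}\sin^2((l-j)\theta)\ge cy^{-2}\min(1,y^{-2}\sin^2\theta)\ge c\delta^2N^4 .$$
The case $\rho>0$ follows by reversing $F$. Let $p_z$ be the density of $F(z)$. The Kac–Rice formula gives
$$\mathrm EY=\int_{\mathcal S\setminus\mathcal N}N^2p_z(0)\,y^{-2}\,d\rho\,d\theta=O(b/\delta). \tag{9}$$

Call a zero in the closed upper half-plane *$R$-active* if $|\ell(z)-\ell_b|\le R$. Let $Z_R$ be the number of such zeros, and let $Y_R$ be their contribution to $Y$. The next proof adapts the idea of the isolation lemma [11].

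**Lemma 14.** *Fix $d\ge1$, let $L\le R\le m\delta/(2b)$, and let $A$ be the event that $F$ is regular and $Z_R>d$. Then*
$$\mathrm E[Z_R^d;A]+\mathrm E[Z_R^{d-1}Y_R;A]+b^{-1}\mathrm E[Y;A]\lesssim(R/G)^d .$$

*Proof.* Apply (7) to $d$-tuples of active zeros, which lie in $\mathcal A$ by (6). Fix $F^\circ$ and the arguments of the $\zeta_j$. Let their radial coordinates range over the cube $[-\delta/b,\delta/b]^d$. Let $M$ be the subset where $A$ holds and all $\zeta_j$ are active, and suppose $M$ is not empty.

On $M$, the polynomial $F^\circ$ has an active zero. So $\ell_b$ is within $R$ of the level of a zero of rank $b+O(d)$ among the zeros of $F^\circ$. By Lemma 11, these $O(d)$ ordered levels, and the function $V$, vary by only $O(L)$ over the cube. So each $\rho_j$ is confined to $O(d)$ intervals of length $O(R/m)$. The relative volume of $M$ is therefore $\lesssim(Rb/n)^d$.

Next, the supremum of $J\varphi$ over the cube is $\lesssim$ its average. Indeed, $\varphi$ is constant up to $1+o(1)$. As a function of one modulus $|\zeta_j|$, $J$ is the absolute value of a polynomial. By (2), the factors whose zeros are at distance at least $1/b$ have a product that is constant up to $1+o(1)$. The other factors form a polynomial of degree $O(L^2)$. By Markov's polynomial inequality, its supremum on an interval is at most $O(L^4)$ times its mean absolute value. Apply this in each variable in turn.

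Integrating over $F^\circ$ and the arguments, we get
$$\mathrm E\sum_\zeta\mathbf 1_M\,\psi\lesssim(Rb/n)^d\,\mathrm E\sum_\zeta\psi \tag{10}$$
for $\psi=1$.

The same argument proves (10) for $\psi=v(z)^2$, where $z\in\mathcal S\setminus\mathcal N$ is either $\zeta_1$ or a zero of $F^\circ$. In both cases, dividing by $|F'(z)|^2=|F'(z)F'(\bar z)|$ cancels factors of $J$. What is left over, including powers of $|z|$, $N$ and $|z-\bar z|$, is constant up to $1+o(1)$ on the cube. There are at most $(2b)^d$ tuples, so (9) and (10) give all three bounds. ∎

**Definition 15.** Fix $0<\epsilon<\min(\gamma,1-2\gamma)/10$ and disjoint closed arcs $\Theta_1,\ldots,\Theta_k\subset(0,\pi)$. Put $R_\pm=n^{\pm\epsilon}G$. The set $\mathcal T$ of *typical* polynomials consists of the generic regular $F$ with the following properties.

- (T1) No zero lies in $\mathcal N$, and each zero in $\mathcal A$ is at distance at least $b^{-7/4}$ from the others.
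- (T2) $Z_{R_-}=1$ and $Z_{100R_+}\le n^{2\epsilon}$.
- (T3) For each $j$ and each sign, some zero has $\theta\in\Theta_j$ and $\pm(\ell-\ell_b)\in[R_+,4R_+]$.

**Lemma 16.** $\mathrm P(\mathcal T)\to1$.

*Proof.* We work with regular $F$. A zero in $\mathcal N$ forces $F(1)$ or $F(-1)$ to be $O(\delta L\sqrt b)$, which has probability $o(1)$.

If a zero in $\mathcal A\setminus\mathcal N$ has another zero within $a/b$, where $a\le1$, then $|F'|\le CaLb^{3/2}$ there. So its speed is at least $c/(aL)$. By (9),
$$\text{the expected number of such zeros is }O(a^2L^6b). \tag{11}$$
Taking $a=b^{-3/4}$ proves (T1). Lemma 14 with $d=1$ proves (T2).

For (T3), fix an arc $\Theta$ and a sign, and put $w=L^{-13}$. Call a zero *movable* if $\theta\in\Theta$, $\mp\rho\in[w/b,2w/b]$, and no other zero is within $L^{-10}/b$ of it. By (R3) and (11), with probability $1-o(1)$ there are at least $cwb$ movable zeros. Let $A$ be the event that this holds but (T3) fails for the given arc and sign.

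Take $F\in A$ and a movable zero. Move it radially, together with its conjugate, within $|\rho|\le2w/b$. By (R2), (2) and (8), $J\varphi$ changes by a factor $1+o(1)$. By (6), the zero starts with $\pm(\ell-\ell_b)>4R_+$, and it satisfies $\pm(\ell-\ell_b)\in[2R_+,3R_+]$ on a $\rho$-interval of length $R_+/m$.

For $\rho$ in that interval, Lemma 11 shows that $\ell$ and $\ell_b$ have changed by $O(L)$. So the moved zero is the *only* zero of the new polynomial with $\theta\in\Theta$ and $\pm(\ell-\ell_b)\in[\frac32R_+,\frac72R_+]$. The pairs $(F,\zeta)$ with this uniqueness property have total mass at most $1$ in (7). Comparing the two $\rho$-intervals for fixed $(F^\circ,\theta)$, we get
$$cwb\,\mathrm P(A)\le C\,\frac{w/b}{R_+/m}.$$
Hence $\mathrm P(A)=O(n^{-\epsilon})$. ∎

For typical $F$, the zeros of level $\ell_b$ form one conjugate pair $z_{r-1},z_r$, where $r\in\{b,b+1\}$. Both $r-2$ and $r$ are gaps. By (T1), $\eta_{x,x'}=\eta$. Lemma 13 with $k=0$ shows that $Q_r$ is non-degenerate, and gives
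$$s_r=\eta(F),\qquad r-b\equiv n+\eta(F)\pmod2. \tag{12}$$

## 4. Proof of Theorem 1

We first deduce the theorem from Propositions 8 and 9. The process
$$\sqrt{t/(2b+1)}\,\big(F_t(1),-(-1)^mF_t(-1)\big)$$
is a pair of standard Brownian motions with correlation $\pm1/(2b+1)$. Couple it to converge uniformly to $(B_1,B_2)$ on $[t_0,t_1]$. By (R1), replacing $1,-1$ by points $x>0>x'$ of $\mathcal A$ changes it by $o(1)$.

Planar Brownian motion enters an open quadrant or half-plane immediately after touching its boundary. So, almost surely, $\max\beta$ and $\min\beta$ are attained at rational times in $(t_0,t_1)$. Moreover, a sufficiently small uniform perturbation of $(B_1,B_2)$ does not change them.

The signature is locally constant at invertible times, and generic times are dense. Hence Proposition 9 shows that, with probability tending to one, $\mathcal R_n[t_0,t_1]$ is contained in the asserted set. Conversely, every element of that set is within $K$ of $\max\beta$ or of $\min\beta$. Proposition 8, applied on a sufficiently large finite set of rational times, gives the reverse inclusion. ∎

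### 4.1. Proof of Proposition 8

Let $O_s$ be the open set of $F$ for which $H(F)$ is invertible with signature $s$.

**Lemma 17.** *Fix $k\ge1$ and $s\equiv n\pmod 2$, and put $\mathcal T_s=\mathcal T\cap\{|s-\eta|=k\}$. There is $C=C(k)$ such that*
$$\mathrm P(O_s)\ge n^{-C\epsilon}G^{1-k}\,\mathrm P(\mathcal T_s). \tag{13}$$
*Moreover, every $f\in W^{1,2}(\varphi)$ vanishing on $O_s$ satisfies*
$$\mathrm E[f^2;\mathcal T_s]\le n^{C\epsilon}G^{\max(k-1,2)}(b/n)^2\,\mathrm E|\nabla f|^2. \tag{14}$$

*Proof.* **Step I. Moving $k$ pairs.** Let $F\in\mathcal T_s$, with $r$ as in (12). Then $k\equiv r-b\pmod2$. Choose zeros $\zeta_j^0$ with arguments in $\Theta_j$ as in (T3), using the plus sign for exactly $(k+r-b)/2$ of them. Let $U$ be $\{z_1,\ldots,z_r\}$ with the chosen zeros and their conjugates removed. Then $U$ is admissible and $|U|=b-k$.

Move $\zeta^0_j$ to $\zeta_j=\zeta_j^0e^{u_j/m}$, together with its conjugate, where $u$ lies in the cube
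$$\mathcal C=\{u\in\mathbb C^k:|\operatorname{Re}u_j|,|\operatorname{Im}u_j|\le10R_+\}.$$
The displacements are $O(n^\epsilon b^{-2})$. By (T1) and (2), the reciprocal distances from $\zeta_j$ to the other zeros have sum $\lesssim b^{7/4}$. So $J\varphi$ is constant on $\mathcal C$ up to $1+o(1)$. For the same reason, the residues of $\Phi$ at the $\zeta_j$ satisfy
$$\omega_j(u)=(1+o(1))\,\omega_j(0)e^{-u_j}. \tag{15}$$

**Step II. A target inside $O_s$.** By interpolation, there are unique $\omega_j^*$ with
$$\sum_{j=1}^k2\operatorname{Re}\big(\omega_j^*p(\zeta_j^0)\big)=\operatorname{sgn}(s-\eta)\int_0^1p,\qquad p\in\mathcal P_{2k}.$$
Taking $p=g^2$ gives a definite form on $\mathcal P_k$, of signature $s-\eta$. No $\omega_j^*$ vanishes, since each summand has at most one positive and one negative square. By compactness, $|\omega_j^*|\asymp1$. The form also stays uniformly definite under sufficiently small perturbations of the nodes and weights.

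Put $u_j^*=\log(\omega_j(0)/\omega_j^*)-\ell_b-\kappa$. By Lemma 12, $\operatorname{Re}u_j^*=\ell(\zeta_j^0)-\ell_b+O(L^4)$. Introduce the coordinates
$$x=\operatorname{Re}(u_1-u_1^*),\qquad\alpha_j=\operatorname{Re}(u_j-u_j^*)-x\quad(2\le j\le k).$$
For a small constant $c$ and $c\le a\le R_+$, define
$$\mathcal K_a=\{u\in\mathcal C:\ R_-/3\le x\le2R_-/3,\ |\alpha|_\infty\le a\},\qquad|\mathcal K_a|\asymp a^{k-1}R_-R_+^k .$$
Let $T$ be the part of $\mathcal K_c$ where every $\operatorname{Im}(u_j-u_j^*)$ is within $c$ of $2\pi\mathbb Z$.

For $u\in T$, Lemma 11 and the bound on $V'$ show that the moved zeros have levels $\ell_b-x+o(R_-)$. Here $\ell_b$ refers to the original polynomial. By (T2), they lie between $U$ and the remaining zeros, with a gap on each side. By (15), their residues are close to a common positive multiple of the $\omega_j^*$. Lemmas 4 and 13 show that almost every $u\in T$ gives a polynomial in $O_s$. Also
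$$|T|/|\mathcal C|\ge c'n^{-2\epsilon}R_+^{1-k}. \tag{16}$$

**Step III. A Poincaré inequality.** Let $f$ vanish on $T$. Put $\mathcal D=\int_{\mathcal C}|\nabla_uf|^2$, and write $f_A$ for the mean of $f$ over $A$. Apply Poincaré's inequality on period cells in $\operatorname{Im}u$, then in the variable $\alpha$, and then on $\mathcal C$. This gives
$$f_{\mathcal K_c}^2\le\frac{C\mathcal D}{|\mathcal K_c|},\qquad(f_{\mathcal K_{2a}}-f_{\mathcal K_a})^2\le\frac{Ca^2\mathcal D}{|\mathcal K_a|},\qquad(f_{\mathcal C}-f_{\mathcal K_a})^2\le\frac{CR_+^2\mathcal D}{|\mathcal K_a|}.$$
Chain these over dyadic $a$, using the last one at $a\asymp R_+$. Since $\int_{\mathcal C}f^2\le|\mathcal C|f_{\mathcal C}^2+CR_+^2\mathcal D$, we obtain
$$\int_{\mathcal C}f^2\lesssim n^{2\epsilon}R_+^{\max(k-1,2)}\mathcal D. \tag{17}$$
By (8), $|\nabla_uf|\lesssim(b/n)|\nabla f|$.

**Step IV. Integration.** Fix $F^\circ$. Among the tuples $\zeta^0$ that can arise in Step I, take a maximal family that is $R_+$-separated in the coordinates $m\log\zeta_j$. The corresponding cubes cover all such tuples, with bounded overlap.

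By (T2) and Lemma 11, at every point of these cubes the moved zeros have rank $b+O(n^{2\epsilon})$. So a given polynomial is represented by $O(n^{2k\epsilon})$ points $(F^\circ,\zeta)$ of the cubes. Sum (16) and (17) over the cubes with the weight $J\varphi$, and integrate over $F^\circ$ using (7). This gives (13) and (14). ∎

*Proof of Proposition 8.* If $F_t$ is typical and $s=\eta(F_t)$, then (12) gives $r=b$ and $\operatorname{sig}H_n(t)=s$.

Now let $1\le k\le K$. We have $K\ge3$ and $(K-1)(1-2\gamma)<2-2\gamma$. So the coefficient in (14) tends to zero when $\epsilon$ is small. Apply (14) to the function in Result 7(i), with $O=O_s$. On the event $F_t\in\mathcal T_s$, the time needed to hit $O_s$ then tends to zero in probability. Lemma 16 completes the proof. ∎

### 4.2. Proof of Proposition 9

Put $k=K+1$ and $\Sigma=2\mathcal E_0-\mathcal E_k-\mathcal E_{-k}$. At a vector $\sigma'$, the objective in Definition 10 equals
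$$\mathcal E_0+\sum_j(\sigma_j'-\sigma_j)\ell_j-\tfrac12\Big\|\sum_j(\sigma'_j-\sigma_j)\xi(z_j)\Big\|^2 .$$
By (5), the linear term is maximised under $\sum\sigma'_j=\pm2k$ by raising or lowering $\sigma$ greedily. For that choice the quadratic term is $O(L)$. Hence
$$\Sigma=2\sum_{i=1}^k(\ell_{b+1-i}-\ell_{b+i})+O(L). \tag{18}$$

Let $f$ be $2-\Sigma/\Lambda^2$ truncated to $[0,1]$. If $f<1$, then by (18) some $r$ with $|r-b|\le K$ is a gap. For generic regular $F$, Lemma 13 with no middle zeros and Lemma 4 then give the desired inequality. So it suffices to show that, with probability tending to one, $f(F_t)<1$ throughout $[t_0,t_1]$.

Let $\mathcal G$ be the set of regular $F$ such that, for both signs,
$$b^{-1/2}|F(\pm1)|+b^{-3/2}|F'(\pm1)|\ge1/L .$$
For each sign, the pair $\sqrt t\,(b^{-1/2}F_t(\pm1),b^{-3/2}F_t'(\pm1))$ converges in law to a non-degenerate planar Brownian motion, which avoids the origin. With Lemma 6, this shows that $F_t$ stays in $\mathcal G$ with probability tending to one. For $F\in\mathcal G$, Taylor's formula gives $|F'|\ge b^{3/2}/(3L)$ at every zero in $\mathcal N$. Such zeros are therefore simple, with $v\lesssim1$.

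Let $\Omega$ be the open set of polynomials with no multiple zero in $\mathcal S$. Outside $\mathcal S$, $\xi$ vanishes and $h$ is locally constant. So $f$ is locally Lipschitz on $\Omega$. The real polynomials with a non-real multiple zero form a semialgebraic set of codimension two, which is polar. Hence a path that stays in $\mathcal G$ almost surely stays in $\Omega$.

Put $R=2\Lambda^2$, and suppose $F\in\mathcal G$ and $f>0$. By (18), $\ell_{b+1-k}-\ell_{b+k}\le\Lambda^2+O(L)$, and so $Z_R>K$.

Suppose $\ell_j>\ell_b+R$ and $q\in\{0,\pm k\}$. By Lemma 11, $\ell^{(q)}(z_j)$ strictly exceeds $\ell^{(q)}$ at $b+k$ zeros or more. Then (5) and $\sum\sigma_i^{(q)}\ge-2k$ force $\sigma_j^{(q)}=1$. Similarly, $\sigma_j^{(q)}=-1$ if $\ell_j<\ell_b-R$.

At almost every $F$, the maximum $\mathcal E_q$ may be differentiated with the maximiser held fixed. This gives
$$\nabla\mathcal E_q=\sum_j\sigma_j^{(q)}\,d\ell^{(q)}(z_j)[\nabla_Fz_j].$$
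A zero with $|\ell_j-\ell_b|\le R$ contributes $\lesssim(n/b)v(z_j)$ to $\nabla\Sigma$. For any other zero the terms containing $h$ cancel. Since $\|2W-W^{(k)}-W^{(-k)}\|=O(\sqrt L)$, its contribution is $\lesssim v(z_j)\mathbf 1_{z_j\in\mathcal S}$. By Cauchy–Schwarz, on $\mathcal G$,
$$|\nabla f|^2\lesssim\mathbf 1_{Z_R>K}\big[(n/b)^2Z_R(Y_R+1)+b(Y+1)\big].$$

Lemma 14 with $d=K$ now gives
$$\mathrm E[|\nabla f|^2;\mathcal G]\lesssim\big((n/b)^2+b^2\big)G^{-K}=n^{2-2\gamma-K(1-2\gamma)+o(1)}.$$
The exponent is negative. Hence the time integral of $|\nabla f|^2$ along the path tends to zero in probability. By Lemma 14, $f(F_{t_0})=0$ with probability tending to one. Inequality (4) completes the proof. ∎

## 5. Proof of Theorem 3

*Proof of (i).* Let $F$ be typical. If $\eta(F)\equiv n\pmod2$, then (12) gives $\operatorname{sig}H(F)=\eta(F)$.

Otherwise $F$ lies in the set $\mathcal B$ of generic polynomials for which the zeros of level $\ell_b$ are exactly one conjugate pair $z_b,z_{b+1}$. On $\mathcal B$, take $U=\{z_1,\ldots,z_{b-1}\}$. Let $\zeta$ be the member of the pair in the upper half-plane, and put $\omega=\operatorname{Res}_\zeta\Phi$ and $\phi=\omega/|\omega|$. For $F\in\mathcal T\cap\mathcal B$, Lemma 13 with $k=1$ gives
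$$\operatorname{sig}H(F)=\eta(F)+\operatorname{sgn}\operatorname{Re}\phi\qquad\text{whenever }|\operatorname{Re}\phi|\ge e^{-\Lambda}.$$
Outside $\mathcal B$, let $\phi$ be an independent uniform phase.

Fix distinct times $t_1,\ldots,t_p$, with corresponding phases $\phi_1,\ldots,\phi_p$. It suffices to prove that
$$\mathrm E\Big[\psi\prod_i\phi_i^{l_i}\Big]\to0 \tag{19}$$
for every non-zero $l\in\mathbb Z^p$ and every bounded Lipschitz function $\psi$ of the variables $F_{t_i}(\pm1)/\sqrt b$. Indeed, the phases are then asymptotically independent and uniform, and independent of $(B_1,B_2)$ at these times.

Say $l_1\ne0$. The event $F_{t_1}\notin\mathcal B$ contributes nothing to (19). When all the $F_{t_i}$ are typical and $F_{t_1}\in\mathcal B$, rotate the zero $\zeta$ of $F_{t_1}$ by $\pi/(l_1m)$, and rotate $\bar\zeta$ oppositely. By Lemma 11 and (T2), the new polynomial is in $\mathcal B$, with the same $U$ and with the rotated pair in the middle. So this map is injective.

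By (T1) and (2), $J$ changes by a factor $1+o(1)$. By (8) and (R1), every inner product $\langle F_{t_i},F_{t_j}\rangle$ changes by $o(1)$, so the joint Gaussian density also changes by a factor $1+o(1)$. Hence both the domain and the image of the map fill $\{F_{t_1}\in\mathcal B\}$ up to probability $o(1)$.

The map changes $\psi$ by $o(1)$. As in (15), it multiplies $\phi_1^{l_1}$ by $-1+o(1)$. So the expectation in (19) equals its own negative up to $o(1)$. ∎

*Proof of (ii).* Put $k=|s|-1$. The event $\eta=\operatorname{sgn}s$ has probability $1/4+o(1)$. Lemma 16 and (13), with $\epsilon$ arbitrarily small, give the lower bound $G^{2-|s|}n^{-o(1)}$.

The upper bound is trivial for $k=1$, so let $k\ge2$. Suppose $F$ is generic and regular, with $\operatorname{sig}H(F)=s$. By Lemmas 4 and 13, no $r$ with $|r-b|\le k-1$ is a gap. Hence $\ell_{b+1-k}-\ell_{b+k}\le20k\Lambda$, and so $Z_{20k\Lambda}\ge k$. Lemma 14 with $d=k-1$, together with Lemma 6, gives
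$$\mathrm P(\operatorname{sig}H_n(t)=s)\lesssim G^{2-|s|}.$$
Since $G=n^{1-2\gamma+o(1)}$, the proof is complete. ∎

**Remark 18.** The estimates lose factors $n^{o(1)}$, so they do not determine the range in Theorem 1 when $1/(1-2\gamma)$ is an integer. Theorem 3 does include these exponents. We prove nothing for $\gamma\ge1/2$, where the level spacing $G$ no longer grows polynomially.

## References

1. G. Baxter and P. Schmidt, *Determinants of a certain class of non-Hermitian Toeplitz matrices*, Math. Scand. 9 (1961).
2. P. Ferrari, I. Furci, S. Hon, M. A. Mursaleen and S. Serra-Capizzano, *The eigenvalue distribution of special 2-by-2 block matrix sequences, with applications to the case of symmetrized Toeplitz structures*, arXiv:1810.03326.
3. M. Fukushima, Y. Oshima and M. Takeda, *Dirichlet Forms and Symmetric Markov Processes*, 2nd ed., de Gruyter, 2011.
4. J. S. Geronimo and K. M. Case, *Scattering theory and polynomials orthogonal on the unit circle*, J. Math. Phys. 20 (1979).
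5. S. Hon, M. A. Mursaleen and S. Serra-Capizzano, *A note on the spectral distribution of symmetrized Toeplitz sequences*, Linear Algebra Appl. 579 (2019).
6. Kiran Kumar A.S. and S. N. Maurya, *Asymptotic behaviour of linear eigenvalue statistics of Hankel matrices*, arXiv:2104.07912.
7. Kiran Kumar A.S., S. N. Maurya and K. Saha, *A non-Gaussian limit for linear eigenvalue statistics of Hankel matrices*, arXiv:2209.08252.
8. D.-Z. Liu, X. Sun and Z.-D. Wang, *Fluctuations of eigenvalues for random Toeplitz and related matrices*, Electron. J. Probab. 17 (2012).
9. S. N. Majumdar, C. Nadal, A. Scardicchio and P. Vivo, *Index distribution of Gaussian random matrices*, Phys. Rev. Lett. 103 (2009).
10. M. Mazza and J. Pestana, *Spectral properties of flipped Toeplitz matrices and related preconditioning*, BIT 59 (2019).
11. K. Mulmuley, U. Vazirani and V. Vazirani, *Matching is as easy as matrix inversion*, Combinatorica 7 (1987).
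12. P. Schmidt and F. Spitzer, *The Toeplitz matrices of an arbitrary Laurent polynomial*, Math. Scand. 8 (1960).
13. H. Widom, *On the eigenvalues of certain Hermitian operators*, Trans. Amer. Math. Soc. 88 (1958).
14. O. Yakir, *Approximately half of the roots of a random Littlewood polynomial are inside the disk*, Studia Math. 261 (2021).
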